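# Exploiting easy data without falling behind the benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that must follow, in each round, either a robust algorithm $\mathcal A$ or a benchmark $\mathcal B$. The $(\mathcal A,\mathcal B)$-PROD strategy of Sani, Neu and Lazaric has constant regret against $\mathcal B$ and $O(\sqrt{T\log T})$ regret against $\mathcal A$, but only in expectation. We show that this strategy, like every strategy that samples independently and has comparable regret, can finish nearly $\sqrt T$ behind the benchmark with constant probability. We then give a simple strategy that keeps guarantees of both kinds and, on every fixed loss sequence, *loses no more than the benchmark with probability at least $1-\delta$*. We also determine the exact price of this property. With constant expected regret against $\mathcal B$ and $\delta T\to\infty$, the minimax regret against $\mathcal A$ is
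$$(1+o(1))\sqrt{T\Big(\log T+\frac1{6\delta}\Big)}.$$
Finally, we give an anytime second-order version and the optimal order of every moment of the shortfall.

## 1 Introduction

Online learning algorithms with worst-case guarantees are often beaten on easy data by simple rules such as follow-the-leader (FTL). Sani, Neu and Lazaric [13] proposed a general remedy, building on PROD [2] and on the work of Even-Dar et al. [5]. Their strategy chooses at random between a robust algorithm $\mathcal A$ and an arbitrary benchmark $\mathcal B$. Its expected regret is at most $2\log 2$ against $\mathcal B$ and $2\sqrt{C\log C}$ against $\mathcal A$, where $C$ bounds the benchmark's loss. This suggests that an existing solution can be replaced at almost no risk.

The trade-off between the two *expected* regrets is now well understood. Kapralov and Panigrahy [8] determined it up to constants, and Koolen [10] found the exact frontier for two experts. Zhang and Ramdas [14] attain sharp trade-offs efficiently. Second-order and parameter-free bounds appear in [3, 6, 11, 12].

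When decisions can be averaged and losses are convex, these bounds hold on every run. When the learner must pick one expert, one arm or one route, they describe only an average over runs. Standard concentration adds a term of order $\sqrt T$, which erases the constant regret. Exponential supermartingales give a shortfall of order $\log(1/\delta)/\eta$ at regret of order $\eta T$, which is no better at the usual learning rates. (To our recollection, a bound of this type is in the full version of [8].)

This paper asks for a guarantee on the run that actually takes place. We show that the realized regret against the benchmark can be made *nonpositive* with probability $1-\delta$. In the bound of [13], this only replaces $\log C$ by $\log C+4/\delta$ and adds one. We then find the minimax price of the guarantee, including its leading constant.

Our basic strategy combines three known devices: the second-order exponential form of the PROD update [2, 11], a cap on the weight in the spirit of tracking algorithms [7], and a random starting threshold. Random thresholds come from ski rental [9], and Banerjee, Bhatt and Yu [1] use one to switch from FTL to a robust algorithm, with a multiplicative guarantee in expectation. Tail constraints on randomized online algorithms were studied for ski rental by Dinitz et al. [4]. To our knowledge, the guarantee obtained here and its matching lower bounds are new.

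## 2 Online optimization with a benchmark: realized regret

The environment fixes loss functions $f_1,\dots,f_T:\mathcal S\to[0,1]$ in advance. In round $t$, algorithms $\mathcal A$ and $\mathcal B$ propose $a_t$ and $b_t$, using past loss functions and their own randomness. The learner plays $a_t$ (written $I_t=1$) or $b_t$ (written $I_t=0$), and then observes both losses. Define
$$g_t=f_t(b_t)-f_t(a_t),\qquad S_t=\sum_{s\le t}g_s,\qquad V_t=\sum_{s\le t}g_s^2,\qquad G_t=\sum_{s\le t}I_sg_s .$$
We call $G_t$ the learner's *lead*. The realized regrets against the two algorithms are
$$R_T^{\mathcal A}=S_T-G_T,\qquad R_T^{\mathcal B}=-G_T .$$

We condition on the randomness of $\mathcal A$ and $\mathcal B$, so that $g\in[-1,1]^T$ is a fixed sequence. Every such sequence arises from a two-point decision set. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

---

**Input:** learning rate $\eta\in(0,1/4]$, initial weight $\alpha\in(0,1]$, risk $\delta\in(0,1]$.

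**Initialization:** $X_0=\log\alpha$ and $Y_0=0$. With probability $\delta/2$ set $\theta=0$. Otherwise draw $\theta$ uniformly from $(0,4/\delta]$.

**For** $t=1,\dots,T$:

1. Let $w_t=\exp(X_{t-1}-Y_{t-1})$.
2. If $Y_{t-1}<\theta$, play $b_t$. Otherwise play $a_t$ with probability $w_t$ and $b_t$ with probability $1-w_t$.
3. Set $X_t=X_{t-1}+\eta g_t-\eta^2g_t^2$ and $Y_t=\max\{Y_{t-1},X_t\}$.

Figure 1: STAGGERED PROD.

---

A run with $\theta=0$ is called a *scout*. Every other run waits until $Y_t$ reaches its threshold, and each later increase of $Y_t$ builds up its lead. Thus only the runs that started recently are likely to be behind, and a fixed loss sequence cannot know which runs these are.

**Theorem 1.** *On every fixed loss sequence, STAGGERED PROD satisfies all of the following:*
$$\mathbb E R_T^{\mathcal A}\le \eta V_T+\frac{\log(1/\alpha)+2/\delta}{\eta}+1,\qquad \mathbb E R_T^{\mathcal B}\le\frac{\alpha\delta}{2\eta},$$
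$$\mathbb P\big(R_T^{\mathcal B}>y\big)\le\delta\, e^{-\eta y/2}\quad\text{for all }y\ge0 .$$

The proof is in Appendix A. For comparison, Theorem 1 of [13] bounds the two expectations by $\eta V_T+\log(1/\alpha)/\eta$ and $-\log(1-\alpha)/\eta$. It has no counterpart of the third inequality. The following tuning parallels that of [13].

**Corollary 1.** *Let $C\ge1$ bound the expected total loss of $\mathcal B$. Set $\eta=\alpha=\frac12\sqrt{(\log C+4/\delta)/C}$, or always follow $\mathcal B$ if this value exceeds $1/4$. Then, with respect to all randomness,*
$$\mathbb E R_T^{\mathcal A}\le2\sqrt{C(\log C+4/\delta)}+1,\qquad \mathbb E R_T^{\mathcal B}\le\delta/2,\qquad \mathbb P\big(R_T^{\mathcal B}>0\big)\le\delta .$$

For large $C$ and $\delta=(\log C)^{-1/2}$, the first bound is $(2+o(1))\sqrt{C\log C}$. So the bound of [13] is kept with its leading constant, while the probability of losing anything to the benchmark tends to zero. Appendix B removes the need to know $C$ or $T$.

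We next determine the best possible bound. Let $\mathcal R(T,\beta,\delta)$ be the infimum of $\sup_g\mathbb E R_T^{\mathcal A}$ over all strategies that satisfy
$$\mathbb E R_T^{\mathcal B}\le\beta\quad\text{and}\quad\mathbb P(R_T^{\mathcal B}>0)\le\delta\qquad\text{for every }g\in[-1,1]^T .$$

**Theorem 2.** *Let $T\to\infty$, and let $\delta=\delta_T\in(0,1]$ satisfy $\delta T\to\infty$. For every fixed $\beta\in(0,\infty)$,*
$$\mathcal R(T,\beta,\delta)=(1+o(1))\sqrt{T\Big(\log T+\frac1{6\delta}\Big)} .$$
*If also $\delta\to0$, then $\mathcal R(T,\infty,\delta)=(1+o(1))\sqrt{T/(6\delta)}$.*

The case $\delta=1$ is the known optimum in expectation (cf. [10]). Theorem 2 shows that this optimum is compatible with the new guarantee exactly when $\delta\log T\to\infty$. STAGGERED PROD attains the right order throughout. The exact constant requires a more elaborate strategy, given in Appendix D. The lower bound is proved in Appendix E.

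The last result of this section explains why the existing strategies and a stronger adversary both fall outside these theorems.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Suppose that a strategy has $\mathbb E R_T^{\mathcal A}\le R$ on every fixed sequence, where $\sqrt T\le R\le cT$.*

*(a) On some fixed sequence, $\mathbb P(R_T^{\mathcal B}\ge cT/R)\ge cT/R^2$.*

*(b) If $I_1,\dots,I_T$ are independent on each fixed sequence, then on some fixed sequence $\mathbb P(R_T^{\mathcal B}\ge cT/R)\ge c$.*

*(c) An environment that observes the learner's past choices can force $\mathbb P(R_T^{\mathcal B}\ge cT/R)\ge c$.*

**Comparison with earlier strategies.** Part (b) applies to $(\mathcal A,\mathcal B)$-PROD. It also applies to any rule that computes weights from past losses, such as those of [3, 6, 8, 10, 11, 12, 14], when the weights are sampled independently. If such a rule has regret $O(\sqrt{T\log T})$, it can finish $\Omega(\sqrt{T/\log T})$ behind the benchmark with constant probability. No choice of weights avoids this.

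**The size of the shortfall.** For $4\sqrt T\le R\le cT$, take $\alpha=1$, $\eta=R/(4T)$ and $\delta=16T/R^2$ in Theorem 1. Then $\mathbb E R_T^{\mathcal A}\le R$ and, for each fixed $p>0$,
$$\mathbb E\big[((R_T^{\mathcal B})^+)^p\big]=O\big(T^{p+1}/R^{p+2}\big).$$
By part (a), this order is optimal for every $p$. In particular, a constant *expected shortfall* $\mathbb E(R_T^{\mathcal B})^+$ costs regret $\Theta(T^{2/3})$.

**Adaptive environments.** Part (c) shows that the probability guarantee needs a loss sequence that does not react to the learner. Its proof also shows that the guarantee cannot hold at all times simultaneously. The expected bounds of [13] do extend to adaptive environments. Appendix A gives a variant that keeps such bounds, at the cost of a factor $O(\log T)$ in the risk.

## 3 Applications

Each statement below follows from Corollary 1 with $C=T$ and the standard regret bound of $\mathcal A$, as quoted in [13].

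### 3.1 Prediction with expert advice

Suppose the learner must select one of $N$ experts in each round. Let $\mathcal A$ sample from HEDGE, whose expected regret is $O(\sqrt{T\log N})$, and let $\mathcal B$ be FTL. The combined strategy has expected regret $O\big(\sqrt{T(\log(NT)+1/\delta)}\big)$ against the best expert. With probability at least $1-\delta$, its realized loss is at most that of FTL.

### 3.2 Tracking the best expert

Let $\mathcal A$ sample from FIXED-SHARE [7], and let $\mathcal B$ be any heuristic, such as windowed FTL. Against every comparator sequence, the expected regret exceeds that of FIXED-SHARE by at most $2\sqrt{T(\log T+4/\delta)}+1$. With probability at least $1-\delta$, nothing is lost relative to the heuristic.

### 3.3 Two-point bandit feedback

Suppose the learner plays one of $K$ arms and may observe a second. Take $\mathcal A=$ EXP3, with expected regret $O(\sqrt{TK\log K})$, and $\mathcal B=$ UCB. Both proposed arms are observed whichever is played, so $g$ does not depend on the learner's choices. The expected regret is $O\big(\sqrt{T(K\log K+\log T+1/\delta)}\big)$. With probability at least $1-\delta$, the realized loss is at most that of UCB.

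## 4 Conclusions

On fixed loss sequences, constant expected regret against a benchmark can be supplemented by zero regret with probability $1-\delta$. The exact asymptotic price is to replace $\log T$ by $\log T+1/(6\delta)$. We have not determined the optimal constant for an unknown horizon. Nor do we know whether the extra logarithm is necessary when the expected bounds must also hold against adaptive environments.

## References

[1] S. Banerjee, A. Bhatt, C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

[2] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[3] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[4] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Controlling tail risk in online ski-rental. arXiv:2308.05067, 2023.

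[5] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[6] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[7] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[8] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS, 2011. Full version: arXiv:1008.3672.

[9] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[10] W. Koolen. The Pareto regret frontier. NIPS, 2013.

[11] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[12] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NIPS, 2016.

[13] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NIPS, 2014.

[14] Z. Zhang, A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

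## A Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Write $Y=Y_T$. For every $\theta\ge0$,*
$$\mathbb E[R_T^{\mathcal A}\mid\theta]\le\eta V_T+\frac{\log(1/\alpha)+\theta}{\eta}+\mathbf 1\{\theta>0\}.$$
*If $\theta>Y$, then $G_T=0$. Otherwise let $Z=Y-\alpha$ for $\theta=0$, and $Z=Y-\theta-5/4$ for $\theta>0$. Then*
$$\mathbb E[G_T\mid\theta]\ge Z/\eta,\qquad \mathbb E[e^{-\eta G_T/2}\mid\theta]\le e^{-Z/2}.$$

*Proof.* We first show that, for $|z|\le1/4$,
$$e^{z-z^2}-1\le2(1-e^{-z/2})\le z.\tag{1}$$
The second inequality is standard. For the first, the derivative of $e^{z-z^2}+2e^{-z/2}$ has the sign of $k(z)=\log(1-2z)+3z/2-z^2$. The function $k$ is concave, with $k(0)=0$ and $k'(0)<0$. Hence $e^{z-z^2}+2e^{-z/2}$ is maximized on $[-1/4,1/4]$ at $0$ or at $-1/4$. Its values there are $3$ and $e^{-5/16}+2e^{1/8}<2.999$.

Put $r_t=e^{\eta g_t-\eta^2g_t^2}-1$. Since $w_{t+1}=1$ whenever $Y_t>Y_{t-1}$,
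$$w_t(1+r_t)=w_{t+1}e^{Y_t-Y_{t-1}}\ge w_{t+1}+Y_t-Y_{t-1}.$$
Summing and using (1) gives, for all $s\le t$,
$$\eta\sum_{j=s+1}^t w_jg_j\ \ge\sum_{j=s+1}^t w_jr_j\ \ge\ Y_t-Y_s+w_{t+1}-w_{s+1}.\tag{2}$$

Suppose $\theta\le Y$, and let $s\ge0$ be the first time with $Y_s\ge\theta$. If $\theta=0$, then $Y_s=0$ and $w_{s+1}=\alpha$. Otherwise $Y_s\le\theta+\eta$ and $w_{s+1}=1$. In both cases the right side of (2) at $t=T$ is at least $Z$. This proves the bound on $\mathbb E[G_T\mid\theta]$.

The weights are deterministic, and the choices are independent given $\theta$. So (1) and (2) give
$$\mathbb E[e^{-\eta G_T/2}\mid\theta]=\prod_{j>s}\big(1-w_j(1-e^{-\eta g_j/2})\big)\le\exp\Big(-\frac12\sum_{j>s}w_jr_j\Big)\le e^{-Z/2}.$$

Finally, $w_{T+1}\ge1+X_T-Y_T$, so (2) also yields
$$\eta\,\mathbb E[G_T\mid\theta]\ge X_T-\theta-\eta\mathbf 1\{\theta>0\}.$$
This remains true for $\theta>Y$, because then $G_T=0$ and $X_T<\theta$. Substituting $X_T=\log\alpha+\eta S_T-\eta^2V_T$ proves the first claim. ∎

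*Proof of Theorem 1.* The first bound follows from Lemma 1 and $\mathbb E\theta\le2/\delta$. On $(0,\infty)$, the density of $\theta$ is at most $\delta/4$. Therefore
$$\eta\,\mathbb E G_T\ge\frac\delta2(Y-\alpha)-\frac54\cdot\frac{\delta Y}4\ge-\frac{\alpha\delta}2,$$
which is the second bound. For the third, note that
$$\frac\delta4\int_0^Ye^{-(Y-\theta-5/4)/2}\,d\theta=\frac{\delta e^{5/8}}2\big(1-e^{-Y/2}\big)\le\delta\big(1-e^{-Y/2}\big).\tag{3}$$
Scouts contribute at most $\frac\delta2e^{(1-Y)/2}\le\delta e^{-Y/2}$ to $\mathbb E[e^{-\eta G_T/2};G_T<0]$. This expectation is thus at most $\delta$, and Markov's inequality completes the proof. ∎

*Proof of Corollary 1.* Let $\Lambda=\log C+4/\delta$. If $\eta>1/4$, following $\mathcal B$ has expected regret at most $C<2\sqrt{C\Lambda}$. Otherwise, the last two claims are immediate from Theorem 1.

For the first claim we argue as in [13], conditionally on the randomness of $\mathcal A$ and $\mathcal B$. If $S_T<0$, then $\mathbb E R_T^{\mathcal A}\le\mathbb E R_T^{\mathcal B}\le1$. If $S_T\ge0$, then $V_T\le2\sum_tg_t^+\le2\sum_tf_t(b_t)$. Also, $\Lambda\ge4$ gives $\log(1/\alpha)\le\frac12\log C$. Averaging yields $\mathbb E R_T^{\mathcal A}\le2\eta C+\Lambda/(2\eta)+1=2\sqrt{C\Lambda}+1$. ∎

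**A variant for adaptive environments.** Play $a_t$ with probability $\exp(X_{t-1}-\max\{Y_{t-1},\theta\})$ in every round. This is a scout with initial weight $\alpha e^{-\theta}$. Since (2) holds pathwise, the first bound of Theorem 1 (with $\mathbb E V_T$) and the bound $\mathbb E R_T^{\mathcal B}\le\alpha/\eta$ hold against adaptive environments.

On a fixed sequence, the exponential estimate of Lemma 1 still holds for $\theta\le Y$. A run with $\theta>Y$ ever follows $\mathcal A$ with probability at most $\min\{1,Te^{Y-\theta}\}$. Integrating over $\theta$ gives $\mathbb P(R_T^{\mathcal B}>0)\le\delta(5+\log T)/4$.

## B Anytime STAGGERED PROD

Plain restarts would add up the risks of all epochs. We avoid this by letting a run that is behind skip the wait. For $k\ge1$, set
$$\eta_k=2^{-k-1},\qquad\alpha_k=\eta_k^2,\qquad\Lambda_k=\log(1/\alpha_k)+4/\delta+1 .$$
Epoch $k$ restarts the updates of Figure 1 with $(\eta_k,\alpha_k)$. It ends once its own sum of $g_t^2$ reaches $\Lambda_k/\eta_k^2$.

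With probability $\delta/4$, decided once, the learner is a *permanent scout* and uses $\theta=0$ in every epoch. Otherwise it uses $\theta=0$ in each epoch that it enters with a negative lead. In the other epochs it draws a fresh $\theta$ uniformly from $(0,8/\delta]$.

**Theorem 3.** *For every fixed sequence and every $T$, this strategy satisfies $\mathbb E R_T^{\mathcal B}\le1/2$, $\mathbb P(R_T^{\mathcal B}>0)\le\delta$, and*
$$\mathbb E R_T^{\mathcal A}\le16\sqrt{V_T\big(\log(1+V_T)+5/\delta\big)}+64/\delta .$$

*Proof.* The epochs are determined by $g$. Truncate the last one, numbered $K$, at time $T$. By Lemma 1, epoch $k$ contributes at most $2\Lambda_k/\eta_k$ to $\mathbb E R_T^{\mathcal A}$. For $K=1$ this is at most $64/\delta$. For $K\ge2$ we have $V_T\ge\Lambda_{K-1}/\eta_{K-1}^2$, so the sum is at most
$$4\Lambda_K/\eta_K\le16\Lambda_{K-1}/\eta_{K-1}\le16\sqrt{V_T\Lambda_{K-1}},$$
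and $\Lambda_{K-1}\le\log V_T+5/\delta$.

Let $Y$ be the final value of $Y_t$ in epoch $k$. In that epoch, $\mathbb P(\theta=0)\ge\delta/4$ and $\mathbb P(0<\theta\le Y)\le\delta Y/8$. By Lemma 1, the expected lead changes by at least $-\alpha_k/\eta_k=-\eta_k$. Summing gives $\mathbb E R_T^{\mathcal B}\le1/2$.

Now condition on not being a permanent scout. Let $\phi_k=\mathbb E[e^{-\eta_kG/2};G<0]$, where $G$ is the total lead at the end of epoch $k$, and let $\phi_0=0$. Split according to the sign of the lead at the start of the epoch. Lemma 1, the monotonicity of $\eta_k$, and (3) with $\delta/2$ in place of $\delta$ give
$$\phi_k\le e^{(\alpha_k-Y)/2}\phi_{k-1}+\tfrac\delta2\big(1-e^{-Y/2}\big)\le e^{\alpha_k/2}\max\{\phi_{k-1},\delta/2\}.$$
Since $\sum_k\alpha_k=1/12$, the overall risk is at most $\delta/4+e^{1/24}\delta/2\le\delta$. ∎

## C Proof of Proposition 1

Let $W$ be a $\pm1$ random walk whose steps have mean $m$. Let $E$ be the event that $W_j\le-1/m$ for all integers $j\in[m^{-2},3m^{-2}]$. By Donsker's theorem, $mW_{\lfloor\cdot/m^2\rfloor}$ converges to Brownian motion with unit drift as $m\to0$. So there is an absolute $c_0>0$ with $\mathbb P(E)\ge3c_0$ for all small $m$.

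Let the $g_t$ be independent signs with mean $m=2R/(c_0T)$, which is small when $c$ is small. Put $N_t=\sum_{s\le t}I_s$. Each $I_t$ is chosen before $g_t$ is seen, so $G_t=W_{N_t}$ for such a walk $W$, continued independently after step $N_T$.

We have $m\,\mathbb E(T-N_T)=\mathbb E R_T^{\mathcal A}\le R$, and hence $\mathbb P(N_T<T/2)\le c_0$. Also $3m^{-2}\le T/2$, because $R\ge\sqrt T$ and $c_0\le1/3$. So with probability at least $2c_0$, the inequality $G_t\le-1/m$ holds in at least $m^{-2}$ rounds.

(a) Some round $t$ has $\mathbb P(G_t\le-1/m)\ge2c_0/(m^2T)$. Replace all later signs by zeros, and fix a realization of $g$ on which the probability is at least this average.

(b) The probability $p_t=\mathbb P(I_t=1\mid g)$ depends only on $g_1,\dots,g_{t-1}$. As above, $\sum_tp_t\ge T/2$ except with probability $c_0$. On that event, let $\tau$ be the first time with $\sum_{t\le\tau}p_t\ge2m^{-2}$.

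By independence and Chebyshev's inequality given $g$, we have $N_\tau\in[m^{-2},3m^{-2}]$ except with probability $O(m^2)\le c_0$. So with probability at least $c_0$, the time $\tau$ exists and $G_\tau\le-1/m$. Since $\tau$ depends only on $g$, we may put zeros after $\tau$ and fix a realization as in (a).

(c) The environment switches to zeros as soon as $G_t\le-1/m$. ∎

## D Proof of Theorem 2: upper bound

**Lemma 2.** *Fix $\varepsilon\in(0,1/10]$, and let $\lambda,\delta>0$ be small enough in terms of $\varepsilon$. There is a strategy such that, on every fixed sequence of any length $T$,*
$$\mathbb P(G_T<0)\le(1-\varepsilon)\delta,\qquad\mathbb E G_T\ge-\delta(D+1/\lambda),$$
$$\mathbb E R_T^{\mathcal A}\le(1+O(\varepsilon))\Big(\lambda T+\frac1{24\delta\lambda}\Big).$$
*Here $D=\max_{0\le s\le t\le T}(S_s-S_t)$, and the implied constant is absolute.*

*Proof.* The learner simulates a team of $n$ members and copies one of them, chosen uniformly at the start. One member at a time is allowed to fall behind in order to earn a small lead. Other members try to turn these small leads into large ones.

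**Parameters.** In this proof, $o(\cdot)$ refers to $\max\{\lambda,\delta\}\to0$ with $\varepsilon$ fixed. Set
$$n=\Big\lceil\frac1{(1-3\varepsilon)\delta}\Big\rceil,\qquad c=\frac2{\varepsilon\lambda}\log\frac2{\varepsilon\delta},\qquad h=\frac{\sqrt{\max\{\lambda,\delta\}}}{\lambda},$$
$$d=h+2,\qquad M=\Big\lceil\frac{8\lambda c}{\varepsilon^2}\Big\rceil,\qquad N=\Big\lceil1+\frac1{\varepsilon\lambda d}\Big\rceil .$$
Then $h\to\infty$, $\lambda h\to0$ and $h<c$. Moreover $M,N=o(n)$ and $Nd=o(n/\lambda)$.

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(q)=\big(1-\varepsilon\lambda(q-d)^+\big)^+$. It satisfies $\Phi(q)\le\min\{q,Nd\}$ and is constant on $[Nd,\infty)$. For $\kappa>0$, let
$$v_\kappa(y)=1-e^{-\kappa y}+\varepsilon y/c .$$

**The team.** Each member is *idle*, a *reserve*, a *trainee*, a *graduate*, or the unique *explorer*. Initially all members but the explorer are idle. Each trainee has a class $\kappa$ and an account $y$. The team also keeps a balance $z$, initially $0$.

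Let $\xi$ be the current fraction of non-graduates, and put
$$q=z+d\cdot\#\{\text{reserves}\},\qquad u=\Phi'(q),\qquad\pi=\xi^2/(8\lambda).$$
The *current class* is the least multiple $\kappa$ of $8\varepsilon\lambda$ with $\pi\kappa\ge\xi(u+\varepsilon)$. It satisfies
$$\xi(u+\varepsilon)\le\pi\kappa\le\xi(u+2\varepsilon).\tag{4}$$

Each round of training has three steps.

1. While $q\ge d$ and the current class has fewer than $M$ trainees, make one reserve a trainee of that class with account $h$, and recompute $q,u,\kappa$.
2. The explorer follows $\mathcal A$. Each trainee of the current class follows $\mathcal A$ with probability $p$, defined by
$$p\,\pi\sum_{i\text{ in the current class}}v_\kappa'(y_i)=\xi(1-u),$$
with $p=0$ if $u=1$. All other non-graduates follow $\mathcal B$. Add $g_t$ to $z$ and to the accounts of the trainees that followed $\mathcal A$.
3. If $z\ge d$, subtract $d$ from $z$ and replace the explorer by an idle member. The old explorer becomes a reserve, or becomes idle if there are already $N$ reserves. Next, trainees with $y\le0$ become idle. Finally, trainees with $y\ge c$ graduate.

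From the round after it graduates, a member runs a fresh scout with $\eta=\varepsilon\lambda$ and $\alpha=1$. Training stops after the first round $\zeta$ that ends with $\xi\le\varepsilon$, and we set $\zeta=T$ if there is none. All non-graduates then start STAGGERED PROD with parameters $(\lambda,1,\delta)$.

**The rules are well defined.** During training $\xi>\varepsilon$, so (4) gives $\kappa\le10\lambda/\varepsilon$. There are thus at most $2/\varepsilon^2$ classes and $o(n)$ trainees and reserves. Hence an idle member is available in step 3.

In step 1 we have $z<d$, so $q\ge d$ implies that a reserve exists. In step 2, $u<1$ implies $q>d$, so the current class is full. Then $\pi\sum_iv_\kappa'(y_i)\ge\pi M\varepsilon/c\ge\xi$, which gives $p\le1$.

**Regret against $\mathcal B$.** An explorer starts its term with $z\in[0,1)$, so it gains at least $h+1$ before it is replaced. By induction, idle members have nonnegative leads, reserves have leads at least $h+1$, and a trainee has lead at least $y+1>0$. So at time $\zeta$ the explorer is the only non-graduate that can be behind, and its lead is at least $-D$.

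A graduate starts with lead at least $c$. By Lemma 1, it finishes behind with probability at most $e^{1/2-\varepsilon\lambda c/2}\le\varepsilon\delta$, and its expected final lead is at least $c-1/(\varepsilon\lambda)\ge0$. If $\zeta<T$, Theorem 1 applies to the at most $\varepsilon n$ non-graduates. Therefore
$$\mathbb P(G_T<0)\le\frac1n+2\varepsilon\delta\le(1-\varepsilon)\delta,\qquad\mathbb E G_T\ge-\frac Dn-\frac{\delta}{2\lambda}.$$

**Regret against $\mathcal A$.** Consider the potential
$$P=\xi\,\Phi(q)+\pi\sum_{\text{trainees }i}v_{\kappa_i}(y_i),$$
which starts at $0$. We follow it through the three steps.

In step 1, a recruitment lowers the first term by at most $\xi d(u+\varepsilon\lambda d)$. By (4), it raises the second by at least $\pi\kappa h(1-\kappa h/2)\ge\xi h(u+\varepsilon)(1-o(1))$. Since $d/h\to1$ and $\lambda d\to0$, the potential does not decrease.

For step 2, Taylor's theorem gives, for $|g|\le1$,
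$$\Phi(q+g)-\Phi(q)\ge ug-\varepsilon\lambda/2,\qquad v_\kappa(y+g)-v_\kappa(y)\ge v_\kappa'(y)\,(g-\kappa e^\kappa/2).$$
By (4),
$$\xi(1-u)\kappa/2\le4\lambda(1-u)(u+2\varepsilon)\le(1+2\varepsilon)^2\lambda .$$
By the choice of $p$, the conditional expected increase of $P$ is therefore at least $\xi_tg_t-(1+O(\varepsilon))\lambda$. Here $\xi_t$ is the value of $\xi$ at the start of round $t$.

In step 3, replacing the explorer either leaves $q$ unchanged or moves it within $[Nd,\infty)$. Dismissing trainees removes nonpositive terms. The remaining values $v_{\kappa_i}(y_i)$ lie in $[0,1+2\varepsilon]$.

Process graduations one at a time. Each removes a term of size at most $(1+2\varepsilon)\pi$, lowers $\xi$ by $1/n$, and lowers $\pi$ by at most $1/(4\lambda n)$. Since $\Phi\le Nd$ and there are $o(n)$ trainees, all graduations together lower $P$ by at most
$$\frac{1+2\varepsilon}{8\lambda}\sum_{j=1}^n\Big(\frac jn\Big)^2+Nd+o(n/\lambda)\le(1+O(\varepsilon))\frac n{24\lambda}.$$

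Summing up to the bounded stopping time $\zeta$, we obtain
$$\mathbb E\sum_{t\le\zeta}\xi_tg_t\le\mathbb E P_\zeta+(1+O(\varepsilon))\Big(\lambda T+\frac n{24\lambda}\Big).\tag{5}$$
At time $\zeta$ we have $\xi\ge\varepsilon-o(1)\ge1/n$ and $\Phi(q)\le Nd-z^-$. Thus $P_\zeta\le-z^-/n+o(n/\lambda)$.

Count each member's regret until it graduates, or until $\zeta$ if it does not. At these times all leads are nonnegative except possibly the explorer's, which is at least $-z^--1$. The team average of these regrets is therefore at most $\sum_{t\le\zeta}\xi_tg_t+(z^-+1)/n$. On applying (5), the terms in $z^-$ cancel.

Afterwards, each graduate adds expected regret at most $\varepsilon\lambda T$. The non-graduates add at most $\varepsilon(\lambda T+2/(\delta\lambda)+1)$ to the average. Since $n\le(1+O(\varepsilon))/\delta$, the lemma follows. ∎

**The case $\beta=\infty$.** Apply Lemma 2 with $\lambda=(24\delta T)^{-1/2}$. Let $T\to\infty$ and then $\varepsilon\to0$.

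**The case $\beta<\infty$.** Let $\Lambda=\log T+1/(6\delta)$. Replacing $\delta$ by $\min\{\delta,(\log T)^{-1/2}\}$ changes $\Lambda$ by a factor $1+o(1)$, so we may assume $\delta\to0$. Put $\lambda=\frac12\sqrt{\Lambda/T}$. Then $\lambda\to0$ and $\lambda\sqrt T\to\infty$.

Consider $(\mathcal A,\mathcal B)$-PROD with weight $T^{-1/2}\prod_{j<t}(1+2\lambda g_j)$ on $\mathcal A$ and constant weight $1-T^{-1/2}$ on $\mathcal B$. Let $s_t$ be the normalized weight of $\mathcal A$, and let $F_t=\sum_{j\le t}s_jg_j$. In round $t$ the total weight is multiplied by $1+2\lambda s_tg_t$. So after that round each weight is at most $e^{2\lambda F_t}$. Taking logarithms gives, uniformly in $t$ and $g$,
$$F_t\ge-o(1),\qquad S_t-F_t\le(1+o(1))\lambda t+\frac{\log T}{4\lambda}.\tag{6}$$

Let $t_0$ be the first time with $F_t\ge5\sqrt T/\varepsilon$, or $T$ if there is none. After $t_0$, simulate a scout with $\eta=T^{-1/2}$ and $\alpha=1$, and call its choices $J_t$. The learner selects one of two branches at the start.

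- With probability $\varepsilon\delta$, it follows $(\mathcal A,\mathcal B)$-PROD through round $t_0$ and the scout afterwards.
- Otherwise it follows $\mathcal B$ through round $t_0$. It then runs the strategy of Lemma 2 on the sequence $g'_t=J_tg_t$, and follows $\mathcal A$ when both that strategy and the scout do.

Given the scout's coins, $g'$ is a fixed sequence. So the overall risk is at most $\varepsilon\delta+(1-\varepsilon)\delta=\delta$.

By (2), the scout's expected gain on any interval is at least $-\sqrt T$. By Doob's $L^2$ inequality, the maximal deviation of its lead from its mean has expectation at most $\sqrt T$. Hence the quantity $D$ for $g'$ satisfies $\mathbb E D\le3\sqrt T$.

If $t_0<T$, the first branch has expected lead at least $4\sqrt T/\varepsilon$, and the second at least $-4\delta\sqrt T$. So $\mathbb E G_T\ge0$. If $t_0=T$, then (6) gives $\mathbb E G_T\ge-\beta$ for large $T$.

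Finally, $F_{t_0}\le5\sqrt T/\varepsilon+1$, and the scout's expected regret against $\mathcal A$ is at most $\sqrt T$. Combining (6) at time $t_0$ with Lemma 2 on the remaining $T-t_0$ rounds gives
$$\mathbb E R_T^{\mathcal A}\le(1+O(\varepsilon))\Big(\lambda T+\frac{\Lambda}{4\lambda}\Big)+O(\sqrt T/\varepsilon)=(1+O(\varepsilon)+o(1))\sqrt{T\Lambda}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## E Proof of Theorem 2: lower bound

Consider any strategy that meets the two constraints. Padding sequences with zeros shows that it meets them at every time $t\le T$. By averaging, it also meets them on random sequences drawn independently of its coins.

If $\beta<\infty$, let $\Lambda=\log T+1/(6\delta)$. It suffices to treat subsequences along which $(\log T)/\Lambda$ converges, say to $\gamma\in[0,1]$. If $\beta=\infty$, let $\Lambda=1/(6\delta)$ and $\gamma=0$.

We use independent signs $g_t$ in two phases, of lengths $T_0=\lfloor\gamma T\rfloor$ and $T_1=T-T_0$. The first phase exploits the constraint on the expectation, and the second the constraint on the risk.

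**First phase (present when $\gamma>0$).** Fix $\varepsilon\in(0,1)$, and give the signs mean $m=\sqrt{(1-\varepsilon)(\log T)/T_0}$. Write
$$F=\mathbb E[G_{T_0}\mid g]=\sum_{t\le T_0}p_tg_t,$$
where $p_t\in[0,1]$ depends only on earlier signs. We have $F\ge-\beta$ on every sequence, and $F$ has mean zero under fair signs. So under fair signs, $F$ exceeds $K=T^{1/2-\varepsilon/8}$ with probability at most $\beta/K$.

Under the biased signs, the log-likelihood ratio relative to fair signs has mean $(1-\varepsilon+o(1))(\log T)/2$ and variance $O(\log T)$. By Chebyshev's inequality, the ratio is at most $T^{1/2-\varepsilon/4}$ with probability $1-o(1)$. Changing measure gives
$$\mathbb P(F>K)\le\beta T^{-\varepsilon/8}+o(1)=o(1).\tag{7}$$

Since $F\le mT_0+|\sum_tp_t(g_t-m)|$, we get $\mathbb E F\le K+o(mT_0)+\sqrt T=o(mT_0)$. The expected regret against $\mathcal A$ in this phase is therefore at least
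$$(1-o(1))\,mT_0=(1-o(1))\sqrt{1-\varepsilon}\;\gamma\sqrt{T\Lambda}.\tag{8}$$

**Second phase (present when $\gamma<1$).** In this case $\delta\to0$. Fix an integer $L$; implied constants may depend on $L$, $\varepsilon$ and $\gamma$. Set
$$\mu=\frac L{\sqrt{6\delta T_1}},\qquad\tau=\Big\lfloor\frac{T_1}{\sum_{k\le L}k^2}\Big\rfloor .$$
Then $\mu\to0$ and $\mu\sqrt T\to\infty$.

Play blocks in the order $k=L,L-1,\dots,1$. Block $k$ consists of $k^2\tau$ signs with mean $m_k=\mu/k$. Any remaining rounds are zeros. Let $t_k$ be the last round of block $k$, and let $t_{L+1}=T_0$.

*Deficits are small.* If $\gamma>0$, then $m$ and $\mu$ have the same order. So all signs have mean at least $c\mu$ for some $c>0$ independent of $T$. With $\rho=(1-c\mu)/(1+c\mu)$, the process $\rho^{G_t}$ is a supermartingale. Hence $\mathbb P(G_t\le-j)\le\rho^j$ and $\mathbb E(G_t^-)^2=O(\mu^{-2})$. Since $\mathbb P(G_t<0)\le\delta$, the Cauchy–Schwarz inequality gives
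$$\mathbb E G_t^-=O(\sqrt\delta/\mu)=o(1/\mu).\tag{9}$$

*A potential that grows only while the learner is behind.* Let $\rho_k=(1-m_k)/(1+m_k)$. On the integers, define
$$\psi_k(y)=y\quad(y\le0),\qquad\psi_k(y)=\sum_{j=1}^y\rho_k^{\,j}\quad(y>0).$$
In block $k$, following $\mathcal A$ for one round changes $\psi_k(G)$ in expectation by $m_k$ if $G<0$, and by $0$ if $G\ge0$. The risk constraint therefore implies
$$\mathbb E\psi_k(G_{t_k})\le\mathbb E\psi_k(G_{t_{k+1}})+\delta k\mu\tau.\tag{10}$$

The initial value satisfies $\mathbb E\psi_L(G_{T_0})\le o(1/\mu)$. This is trivial if $\gamma=0$. Otherwise, $\psi_L(y)\le\min\{y,L/(2\mu)\}$ gives $\mathbb E[\psi_L(G_{T_0})\mid g]\le\min\{F,L/(2\mu)\}$. The claim then follows from (7) and $K=o(1/\mu)$.

Let $q_k=\mathbb P(G_{t_k}\ge\sqrt T)$. We have $\psi_k\le\psi_{k+1}$ everywhere, and $\psi_k(y)=(k+o(1))/(2\mu)$ uniformly over $y\ge\sqrt T$. Together with (9), these facts give
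$$2\mu\,\mathbb E\psi_k(G_{t_k})\ge kq_k-o(1),$$
$$2\mu\,\mathbb E\big[(\psi_{k+1}-\psi_k)(G_{t_{k+1}})\big]\ge q_{k+1}-o(1)\qquad(k<L).$$
Chaining (10) from block $L$ down to block $k$ now yields
$$kq_k+\sum_{j>k}q_j\le2\delta\mu^2\tau\sum_{j\ge k}j+o(1).$$
Summing over $k=1,\dots,L$ gives $\sum_k(2k-1)q_k\le2\delta\mu^2T_1+o(1)=L^2/3+o(1)$. Because $\sum_k(2k-1)=L^2$, it follows that
$$\sum_kk(1-q_k)\ge\frac12\sum_k(2k-1)(1-q_k)\ge\frac{L^2}3-o(1).\tag{11}$$

*From leads to regret.* The gain $G_{t_k}-G_{t_{k+1}}$ in block $k$ is always at most $k\mu\tau+|\sum_tI_t(g_t-m_k)|$, with the sum taken over that block. On the event $G_{t_k}<\sqrt T$, it is also at most $\sqrt T+G_{t_{k+1}}^-$. Its expectation is thus at most $q_kk\mu\tau+O(\sqrt T)$.

In the same block, $S$ increases by $k\mu\tau$ in expectation. By (11), the expected regret against $\mathcal A$ in the second phase is at least
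$$(1-o(1))\frac{\mu\tau L^2}3=(1-o(1))\frac{L^3}{3\sum_{k\le L}k^2}\,(1-\gamma)\sqrt{T\Lambda}.\tag{12}$$

Add (8) and (12). Some fixed sequence has expected regret at least this sum. Letting $T\to\infty$, and then $\varepsilon\to0$ and $L\to\infty$, gives $\mathcal R(T,\beta,\delta)\ge(1-o(1))\sqrt{T\Lambda}$. ∎
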